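# A Weisfeiler–Leman Bound That Survives Random Features in Global-Attention Graph Transformers for Mixed-Integer Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical global-attention encoders for mixed-integer linear programs (MILPs) give equal embeddings to instances that the one-dimensional Weisfeiler–Leman (1-WL) test cannot separate. A standard remedy gives every node a random feature or an identifier, and with unlimited resources this removes the obstruction. We prove that on sparse instances without short cycles the 1-WL bound survives the remedy. Suppose an encoder makes $L$ message-passing steps and $R$ rounds of global aggregation, whose results occupy $B$ bits in total. Take any two 1-WL-equivalent $n$-node MILPs of bounded degree, with color classes of linear size and girth above a constant times $LR/\varepsilon$. If $B\le n^{1-\varepsilon}$, their embeddings are $O(1/n)$-close in total variation, for all weights and every distribution of random features. This is nearly optimal, since $O(n\log n)$ bits suffice to broadcast the whole instance. The result follows from a theorem for arbitrary pairs, which shows that the encoder sees only a skeleton obtained by cutting frequent edges. We prove a converse and show that the dependence of the exponent on girth is optimal up to a constant factor. The bound extends to softmax heads of fixed dimension and bounded logits.

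## 1. Introduction

Learned models for combinatorial optimization commonly read a MILP as a weighted bipartite graph and compress it into an embedding. Recent encoders supplement message passing with global linear attention, so that every node receives information about the whole instance.

Jahin, Knoblock and Pujara (2026) proved that this design is 1-WL bounded: for all weights, 1-WL-equivalent MILPs receive the same embedding. Their proof needs nodes of equal color to carry equal states, which is false once nodes have random features. In their experiments random features separate every test pair, and they locate the power to exceed 1-WL in the input encoding. Universality theorems point the same way (Abboud et al., 2021; Chen et al., 2023). However, each of those test pairs contains 4-cycles, and the universality theorems allow resources to grow freely with the instance.

This leaves a question: *does the 1-WL bound still hold when a global-attention encoder can tell all nodes apart?* We show that it does on large, repetitive instances of high girth, until the global statistics are almost large enough to list the instance. Like the original theorem, ours holds for every weight setting and concerns any given pair, not just a specially built one. Its additional conditions on girth, repetition and precision cannot be dropped.

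Our contributions are as follows. **(1)** We extend the 1-WL bound to encoders with random features, identifiers and arbitrary local structural encodings, with an explicit estimate in total variation (Theorem 4). **(2)** We derive it from a statement that also allows short cycles and rare substructures (Theorem 6). **(3)** We show that linear attention with random features needs width $n^{1/2-o(1)}$ to predict feasibility, at fixed depth and logarithmic precision (Section 5). **(4)** We give upper bounds that show how encoders escape the theorem, and extend the theorem to softmax attention (Section 6).

## 2. Related Work

**Expressiveness and the Weisfeiler–Leman test.** Xu et al. (2019) and Morris et al. (2019) proved the 1-WL bound for message passing. Chen et al. (2023) applied it to MILPs and showed that random features restore the ability to predict feasibility. Zhu et al. (2023) and De Schouwer et al. (2026) bound graph transformers by refinement tests that start from the input encoding. These tests no longer give an obstruction when the encoding identifies every node. Cai et al. (2023) relate linear attention to virtual nodes, a view we adopt.

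**Random features and identifiers.** Sato et al. (2021) and Abboud et al. (2021) established the power of random features. Soeteman et al. (2026) study networks whose output does not depend on the identifiers. Loukas (2020) proves depth–width lower bounds with identifiers on constructed graph families. Nerem et al. (2026) construct pairs that defeat random features when the palette is small or the Lipschitz constant is independent of graph size. We restrict neither the palette nor the Lipschitz constant, and we treat every 1-WL-equivalent pair in the stated class.

**Streaming and sketching.** Our closest technical source is Assadi and N (2021), who build on Verbin and Yu (2011) and Assadi et al. (2020). They prove a multi-pass lower bound for distinguishing unions of short and long cycles, padded with paths. We borrow their outline: a hybrid argument, an XOR lemma, and pointer chasing. Fei et al. (2026) obtain near-linear streaming bounds for constraint satisfaction, and Kallaugher et al. (2018) study mergeable sketches for subgraph counting. These works choose their hard instances, whereas here both instances are prescribed. We therefore need to connect two arbitrary instances by small changes, and to hide each change without padding. Our argument uses mergeability and does not give bounds for general streaming algorithms.

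## 3. Background and Setup

This section defines the instances, the encoders, and the local statistic that measures repetition.

**From a MILP to a bipartite graph.** An instance $M$ has a node for each constraint and each variable, and an edge of weight $A_{cv}$ for each nonzero coefficient. Nodes carry features, which include the side of the bipartition. We write $n$ for the number of nodes and $E$ for the edge set. Isomorphisms preserve features and weights. The girth is the length of a shortest cycle. The distance between two edges is the least distance between their endpoints.

**The 1-WL test.** Colors start as features. Each step replaces the color of a node by that color together with the multiset of pairs (edge weight, neighbor's color). When comparing two instances we refine their disjoint union until the partition is stable.

**Definition 1 (1-WL equivalence).** $M_1\equiv_{\rm 1WL}M_2$ if every stable color occurs equally often in $M_1$ and $M_2$.

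**The encoder.** We charge only for the range of local computation and the size of global statistics. Write $\mathcal N_L(u)$ for the subgraph induced by the nodes within distance $L$ of $u$, rooted at $u$.

**Definition 2 (Encoder of radius $L$, $R$ rounds and bandwidth $B$).** Nodes receive independent random *labels* from an arbitrary common distribution. For $r=1,\dots,R$ the encoder computes

$$
s_r=\bigoplus_{u} f_r\big(s_1,\dots,s_{r-1};\ \mathcal N_L(u)\text{ with its labels}\big)\tag{1}
$$

in a finite commutative monoid $(S_r,\oplus)$. Each $f_r$ is an arbitrary measurable, isomorphism-invariant map. We require $\sum_r\log_2|S_r|\le B$ and $B\ge1$. The embedding $\Phi(M)$ is any function of $s_1,\dots,s_R$.

This covers the hierarchical encoder of Jahin et al. Its linear self-attention and cross-attention, Frobenius normalizations, virtual nodes and pooling all read the instance through global sums or maxima. Its other operations act at a node or along edges. By induction over layers, each node state is a function of a labeled ball and the earlier global statistics.

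Suppose the terms entering those sums and maxima are rounded to

$$
F_p=\{a2^{-p}:a\in\mathbb Z,\ |a|\le4^p\}
$$

and accumulated exactly. Each accumulator then takes $O(p+\log n)$ bits. With $\ell$ layers of width $w$, and any weights,

$$
L,R=O(\ell),\qquad B=O\big(\ell w^2(p+\log n)\big).\tag{2}
$$

All float32 values lie in $F_{149}$, and all float64 values lie in $F_{1074}$. Local computation may use exact reals. Any input encoding computed from a labeled ball, including random-walk return probabilities, only adds its radius to $L$.

**Edge types.** Fix integers $L,R,q\ge1$ and a degree bound $\Delta\ge2$. The parameter $q$ will set the strength of the estimate. Put

$$
g=2L\big(2q(R+1)+1\big)\le10qLR,\qquad \rho=\frac g2-1,\qquad \Lambda=1+2\sum_{t=1}^{g}(\Delta-1)^t .
$$

Two edges are *far* if their distance is at least $g$. Every edge is far from all but at most $\Lambda$ edges, itself included. We have $\Lambda\le2\Delta^g$, and $\Lambda=2g+1$ when $\Delta=2$.

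**Definition 3 (Type and multiplicity).** The *ball* of an edge is the subgraph induced by the nodes within distance $\rho$ of its endpoints, with the edge marked. Its isomorphism class, ignoring random labels, is the *type* of the edge. The *multiplicity* of an edge is the number of edges of the instance that have its type.

The type determines whether the edge lies on a cycle of length at most $g$, because such a cycle lies inside the ball.

## 4. The Encoder Is 1-WL Bounded under Random Features

We write $d_{\rm TV}$ for the total variation distance between the laws of two random variables.

**Theorem 4 (The 1-WL bound survives random features).** Let $M_1\equiv_{\rm 1WL}M_2$ have maximum degree at most $\Delta$ and girth greater than $g$. Suppose every cycle of $M_1$ contains an edge of multiplicity at least $N$. Then every encoder of radius $L$, $R$ rounds and bandwidth $B$ satisfies

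$$
d_{\rm TV}\big(\Phi(M_1),\Phi(M_2)\big)\le 5|E|\left(\frac{40R^2\Lambda B}{N}\right)^{q/2}.\tag{3}
$$

One may always take $N$ to be the size of the smallest stable color class of $M_1$.

The encoder may depend on the pair, so the bound persists after training on $M_1$ and $M_2$ themselves. We deduce it from a statement with no assumption of high girth or 1-WL equivalence.

**Definition 5 (Skeleton).** An edge is *free* if it has multiplicity at least $N$ and lies on no cycle of length at most $g$. The *$N$-skeleton* is obtained by cutting every free edge into two half-edges, called *ports*, each tagged with the type of the edge.

**Theorem 6 (The encoder sees only the skeleton).** Inequality (3) holds for any two MILPs of maximum degree at most $\Delta$ whose $N$-skeletons are isomorphic.

**Proof strategy.** Random labels prevent us from matching nodes with equal states. We instead transform one instance into the other. A *far switch* replaces two far free edges $cv,c'v'$ of the same type by $cv',c'v$. The balls around edges of that type behave like parallel strands, and the switch crosses two of them. Appendix A proves six lemmas.

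- **(L1)** Global statistics reveal little about the middle of any one strand.
- **(L2)** Two strands can therefore be given the same middle almost undetectably, which hides a crossing.
- **(L3)** On strands $q$ times as long, the bound on detecting a crossing is raised to the power $q$.
- **(L4)** A far switch preserves the skeleton. If $N>8\Lambda$, it moves the law of $\Phi$ by at most $(40R^2\Lambda B/N)^{q/2}$.
- **(L5)** If $N>8\Lambda$, instances with the same skeleton are joined by at most $5|E|$ far switches.
- **(L6)** Under the hypotheses of Theorem 4 the skeletons are isomorphic, and the smallest color class gives a valid $N$.

If $N\le8\Lambda$, then (3) is trivial. Otherwise (L4), (L5) and the triangle inequality prove Theorem 6. Adding (L6) proves Theorem 4. ∎

**Corollary 7 (Near-linear bandwidth is necessary).** Fix $\Delta,L,R$ and $\varepsilon>0$. Let $M_1\equiv_{\rm 1WL}M_2$ have degree at most $\Delta$, stable color classes of size $\Omega(n)$, and girth greater than $10LR\lceil4/\varepsilon\rceil$. Let $B\le n^{1-\varepsilon}$.

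1. The distance $d_{\rm TV}(\Phi(M_1),\Phi(M_2))$ is $O(1/n)$.
2. Suppose the encoder takes identifiers from $[n^3]$, and its output on each instance is the same for all assignments of distinct identifiers. Then $\Phi(M_1)=\Phi(M_2)$ for large $n$.

If instead $L$ and $R$ grow, with $LR=o(\log n)$ and $\text{girth}/(LR)\to\infty$, the distance is $n^{-\omega(1)}$.

*Proof.* For the first claim, take $q=\lceil4/\varepsilon\rceil$ in (3). For the second, draw identifiers independently and uniformly. They are distinct with probability at least $1-1/n$, so unequal outputs would contradict the first claim. For the last claim, fix any $q$. Eventually the girth exceeds $g$, and $R^2\Lambda=n^{o(1)}$, so (3) is at most $n^{1-\varepsilon q/2+o(1)}$. ∎

## 5. Indistinguishable Pairs and Downstream Consequences

**Feasibility.** Given a cubic graph, take a binary variable for each vertex and the constraint $x_u+x_v=1$ for each edge. The MILP is feasible exactly when the graph is bipartite. Any two cubic graphs of equal order give 1-WL-equivalent MILPs, with two color classes of linear size.

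Corollary 7 thus applies to *every* bipartite and *every* non-bipartite cubic graph of equal order and sufficiently large girth. By (2), an encoder of fixed depth, precision $O(\log n)$ and width $n^{1/2-\varepsilon}$ then predicts feasibility on the pair with average accuracy at most $\frac12+O(1/n)$.

**Optimal values.** Bollobás (1981) proved that there are cubic graphs $G$ of arbitrarily large girth with independence ratio below $6/13$. Compare $2t$ copies of $G$ with $t$ copies of its bipartite double cover. As $t$ grows, Corollary 7 applies to their independent-set MILPs, whose optima differ by a factor greater than $13/12$. The same graphs supply feasibility pairs as above.

**Connectivity at large depth.** Let $M_1$ be a cycle on $n$ nodes and $M_2$ two cycles on $n/2$ nodes, with $4\mid n$ and uniform features on each side. Take $q=\lceil\log_2(50n)\rceil$ and $N=n$. If $160R^2(2g+1)B\le n$, the girth exceeds $g$ and (3) is at most $1/10$. Reliable separation therefore requires $LR^3B\log n=\Omega(n)$, at any depth.

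## 6. Localizing the Source of Expressiveness

The next two results show how random features do exceed 1-WL. All proofs for this section are in Appendix B. The first adapts the sampling algorithm of Assadi and N (2021, Appendix C).

**Proposition 8 (Short cycles).** Fix $L,R$ and an even $\lambda\ge4$, and put $j=\lceil\lambda/(2LR)\rceil$. Let $M_1$ consist of $2t$ cycles of length $\lambda$, and $M_2$ of $t$ cycles of length $2\lambda$, with uniform features on each side. For large $n=2t\lambda$, an encoder of radius $L$, $R$ rounds and bandwidth $O(n^{1-1/j}\log n)$ achieves $d_{\rm TV}\ge4/5$.

When $\lambda\le2LR$, logarithmic bandwidth suffices, so the girth condition is needed. For larger $\lambda$, Theorem 4 requires bandwidth $\Omega(n^{1-2/q})$ whenever $10qLR<\lambda$. The exponent $1-O(LR/\text{girth})$ is therefore optimal up to the implied constant.

**Proposition 9 (The skeleton is visible).** Let $M_1,M_2$ have $n$ nodes and non-isomorphic $N$-skeletons, each with at most $U$ uncut edges. Then an encoder of radius $\rho+1$, one round and bandwidth $O((U+1)\log n)$ tells them apart with error at most $1/n$.

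Suppose the girth exceeds $g$ and features and coefficients come from a fixed finite set. For fixed $\Delta$ and $g$ there are boundedly many types, so $U=O(N)$. Thus $O(N\log n)$ bits reveal the $N$-skeleton at radius $\rho+1$, while bandwidth well below $N$ reveals almost nothing else at radius $L$. In particular, $N$ cannot be replaced by $n$ in (3). Taking $N>|E|$ shows that $O(n\log n)$ bits separate every non-isomorphic pair of bounded degree.

Softmax attention does not factor through a few global sums, but for bounded logits it nearly does. We use the polynomial approximation behind fast attention algorithms (Alman and Song, 2023). *Stochastic rounding* sends $y$ to $2^{-p}\lfloor2^py+\zeta\rfloor$, with a fresh uniform $\zeta\in[0,1)$.

**Proposition 10 (Softmax attention).** Add up to $w$ softmax heads to each of the $\ell$ layers in (2). Suppose that queries and keys have fixed dimension $d$, keys and values have entries in $F_p$, logits lie in $[-\beta,\beta]$, and head outputs are stochastically rounded. For every $\delta\in(0,1)$, the result is within total variation $\delta$, on each instance, of an encoder with

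$$
L,R=O(\ell),\qquad B=O(\ell w^2pD^{d+1}),\qquad D=O\big(\beta+p+\log(n\ell w/\delta)\big).
$$

For fixed $\ell,w$ and $p=O(\log n)$, take $\delta=1/n$. The $O(1/n)$ bound of Corollary 7 then holds, with $\varepsilon=1/(d+3)$, for logits as large as $n^{1/(d+2)}$.

## 7. Discussion

Random features help an encoder find short cycles and reconstruct rare parts of an instance. They do not reveal how frequent pieces are joined along long cycles. Success on test pairs of girth four is consequently weak evidence that an encoder has overcome the 1-WL bound on large instances.

Some restriction on precision is unavoidable. With identifiers, a single real sum of distinct powers of two can list all edges. Our results do not cover global encodings such as Laplacian eigenvectors or untruncated shortest-path distances. Nor do they cover unrestricted softmax attention or identifiers forced to be a permutation of $[n]$. The factor $\Lambda$ makes the estimate useful only on sparse instances.

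## 8. Conclusion

The 1-WL bound for global-attention MILP encoders does not depend on nodes being anonymous. On bounded-degree instances with high girth and large color classes, it holds in distribution for all weights and all random features, up to bandwidth $n^{1-\varepsilon}$. Bandwidth $O(n\log n)$ is enough to break it.

## Appendix A. Lemmas and Detailed Proofs

**Bundles.** A *bundle* of length $k$ consists of strands $(x_{i,0},\dots,x_{i,k})$. The end values $x_{i,0},x_{i,k}$ are arbitrary and fixed. All other entries are independent, and $x_{i,j}$ has a law $\mu_j$ that does not depend on $i$.

A *query* is a list of maps $\varphi_1,\dots,\varphi_k$ into a monoid. Its answer is

$$
\bigoplus_{j=1}^k\ \bigoplus_i\ \varphi_j(x_{i,j-1},x_{i,j}).
$$

We call the terms with index $j$ *step $j$*. A *strategy* asks $R$ adaptive queries, the $r$-th into $S_r$. Its *transcript* $\tau$ lists the answers. The *crossed* bundle is obtained from the original, *straight* one by exchanging $x_{1,k}$ and $x_{2,k}$. Throughout,

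$$
K=R+1,\qquad \eta=R\sqrt{B/m}.
$$

**Two standard facts.** The first is the *rectangle property*. Suppose players have independent inputs, and each message depends only on its sender's input and earlier messages. Fixing the messages then restricts each input separately, so the inputs remain independent.

The second concerns a distribution $Q$ on permutations $\pi$ of $[m]$. If $Q_i$ is the law of $\pi(i)$, then

$$
\sum_i \mathrm{KL}(Q_i\,\|\,\mathrm{Unif})\le2\,\mathrm{KL}(Q\,\|\,\mathrm{Unif}).\tag{4}
$$

Indeed, Carlen, Lieb and Loss (2006, Theorem 1.1 and (1.4)) prove that for uniform $\pi$ and nonnegative functions $h_i$,

$$
\mathbb E\prod_i h_i(\pi(i))\le\prod_i\big(\mathbb E\,h_i(\pi(i))^2\big)^{1/2}.
$$

Taking $h_i=\sqrt{mQ_i}$ makes the right side $1$. The variational formula for relative entropy then gives $\mathbb E_Q\ln\prod_i h_i(\pi(i))\le\mathrm{KL}(Q\|\mathrm{Unif})$, which is (4). With a product measure in place of the uniform permutation, (4) holds with constant $1$ by the chain rule.

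**Lemma A.1 (The middle of a strand is hidden).** For a bundle of $m$ strands and length $2K$, and any strategy, the law of $(\tau,x_{1,K})$ is within total variation $\eta$ of the product of its marginals.

*Proof.* We fold the bundle at position $K$ and use a pointer-chasing argument in the style of Nisan and Wigderson (1993).

Put $y_{0,i}=(x_{i,0},x_{i,2K})$. Independently draw:

- pairs $y_{r,i}\sim\mu_r\otimes\mu_{2K-r}$, for $1\le r\le R$ and $i\in[m]$;
- uniform permutations $\pi_1,\dots,\pi_R$ of $[m]$;
- values $u_1,\dots,u_m\sim\mu_K$.

Let strand $i$ use the pair $y_{r,\pi_r\cdots\pi_1(i)}$ at positions $r$ and $2K-r$, and the value $u_{\pi_R\cdots\pi_1(i)}$ at position $K$. This generates the correct law. Fix all the $y$'s. The law of $x_{1,K}$ is still $\mu_K$, so it suffices to prove the claim under this conditioning.

Player $r\le R$ holds $\pi_r$, and player $K$ holds $u$. Player $r\le K$ can compute the combined contribution of steps $r$ and $2K+1-r$ to any query. In each round all players announce these contributions simultaneously, so each sends at most $B$ bits in total. Let $T_r$ denote all messages of the first $r$ rounds. Then $T_R$ determines $\tau$.

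Define $P_r=\pi_r\cdots\pi_1(1)$ for $r\le R$, and $P_{R+1}=u_{P_R}=x_{1,K}$. Let $\epsilon_r$ be the expected total variation distance between the law of $P_{r+1}$ given $T_r$ and its prior law. Thus $\epsilon_0=0$.

Fix $1\le r\le R$. Let $Q$ be the law of player $(r+1)$'s input given $T_r$. Let $\psi(Q,i)\in[0,1]$ be the total variation distance of its $i$-th marginal from the prior marginal. Given $T_r$, that input is independent of $P_r$. By convexity,

$$
\epsilon_r\le\mathbb E\,\psi(Q,P_r).
$$

By the rectangle property, $Q$ depends only on $T_{r-1}$ and the $r$-th message of player $r+1$. Hence $Q$ and $P_r$ are independent given $T_{r-1}$. Replacing $P_r$ by a uniform index gives

$$
\epsilon_r\le\epsilon_{r-1}+\mathbb E\,\frac1m\sum_i\psi(Q,i).
$$

The expectation of $\mathrm{KL}(Q\|\text{prior})$ is the mutual information between that player's input and $T_r$. Conditioning on the other, independent inputs can only increase it. Given those inputs, $T_r$ takes at most $2^B$ values, so the information is at most $B\ln2$. Pinsker's inequality, Jensen's inequality and (4) now give $\epsilon_r\le\epsilon_{r-1}+\sqrt{B/m}$. Therefore $\epsilon_R\le\eta$. ∎

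**Lemma A.2 (A crossing is hard to detect).** For $2m$ strands of length $2K$, the transcripts of any strategy on the straight and crossed bundles are within total variation $4\eta$.

*Proof.* Define the *glued* version of either bundle by setting $x_{2,K}:=x_{1,K}$. In the glued straight bundle, exchange $x_{1,j}$ and $x_{2,j}$ for all $j>K$. This leaves the multiset of pairs at every step unchanged, and produces the law of the glued crossed bundle. The two glued transcripts therefore have the same law.

It remains to show that gluing moves the transcript of any bundle by at most $2\eta$. We use a cut-and-paste argument (compare Bar-Yossef et al., 2004).

Give Alice $m$ strands including strand 1, and give Bob the others, including strand 2. Let $\sigma$ record their contributions to each answer separately. By the rectangle property,

$$
\Pr(\sigma\mid x_{1,K}=x,\ x_{2,K}=x')=\alpha_\sigma(x)\beta_\sigma(x').
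$$

For $\Pr(\sigma)>0$, let $\hat\alpha_\sigma,\hat\beta_\sigma$ be these functions normalized to mean $1$ under $\mu_K$.

Once Bob's strands are fixed, Alice's answers form the transcript of a strategy on her bundle, and they determine $\sigma$. Lemma A.1, averaged over Bob's strands, gives

$$
\sum_\sigma\Pr(\sigma)\,\mathbb E_{x\sim\mu_K}\big(1-\hat\alpha_\sigma(x)\big)_+\le\eta .
$$

The same holds for $\hat\beta$. For $a,b\ge0$ we have $(1-ab)_+\le(1-a)_++(1-b)_+$. Hence gluing moves the law of $\sigma$ by

$$
\sum_\sigma\Pr(\sigma)\Big(1-\mathbb E_x\,\hat\alpha_\sigma(x)\hat\beta_\sigma(x)\Big)_+\le2\eta .
$$

Since $\sigma$ determines $\tau$, the lemma follows. ∎

**Lemma A.3 (Length amplifies hardness).** For $2m$ strands of length $2Kq$, the transcripts of any strategy on the straight and crossed bundles are within total variation $(4\eta)^q$.

*Proof.* We use backward induction, as in product theorems for decision trees (Nisan et al., 1999).

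Split the steps into $q$ consecutive blocks, each a bundle of length $2K$. Draw a uniform $\omega\in\{0,1\}^q$, and replace block $b$ by its crossed version when $\omega_b=1$. Renaming the entries of strands 1 and 2 after each crossing shows that $\tau$ has the straight law when $\sum_b\omega_b$ is even, and the crossed law when it is odd. The distance to be bounded is therefore

$$
\mathbb E\,\Big|\mathbb E\Big[\prod_b(-1)^{\omega_b}\,\Big|\,\tau\Big]\Big|.
$$

This can only increase if we also reveal the entries at block boundaries and each block's separate contribution to each answer. Fix the boundary entries. The blocks, each with its bit $\omega_b$, are now independent, and they stay independent after each round. The conditional law of block $b$ depends only on its history $h_b$ of queries and answers.

For a history $h$ of length $R$, put $W_b(h)=|\mathbb E[(-1)^{\omega_b}\mid h]|$. For a shorter history, let $W_b(h)$ be the supremum, over the next query, of the expected value of $W_b$ after its answer.

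Each query has finitely many answers, so nearly optimal queries assemble into a strategy for block $b$ alone. Lemma A.2 thus gives $W_b(\emptyset)\le4\eta$. In each round the blocks' answers are conditionally independent, so $\prod_bW_b(h_b)$ is a supermartingale. It starts at no more than $(4\eta)^q$. By independence, its final value is the absolute conditional expectation of $\prod_b(-1)^{\omega_b}$ given everything revealed. ∎

**Lemma A.4 (Far switches).** Let $M'$ be obtained from $M$ by a far switch of $e=cv$ and $e'=c'v'$.

1. The graph $M'$ is simple. The new edges have the type of $e$, and every other edge keeps its type. In particular, the skeleton is unchanged.
2. If $N>8\Lambda$, then $d_{\rm TV}(\Phi(M),\Phi(M'))\le(40R^2\Lambda B/N)^{q/2}$.

*Proof of 1.* Let $H=M-e-e'$, and write $H_t(u)$ for the rooted ball of radius $t$ around $u$ in $H$. The edges $e,e'$ are free and far, so $c,v,c',v'$ are pairwise at distance at least $g=2\rho+2$ in $H$. Hence $M'$ is simple.

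The ball of $e$ consists of $H_\rho(c)$ and $H_\rho(v)$, joined only by $e$. The same description holds for $e'$ and for the two new edges. Equality of types gives $H_\rho(c)\cong H_\rho(c')$ and $H_\rho(v)\cong H_\rho(v')$, so the new edges have the same type.

Let $f$ be an edge of $H$. Its ball in $H$ has diameter at most $2\rho+1$, so it contains at most one of the four endpoints. If it contains none, or contains one at distance exactly $\rho$ from $f$, the ball is the same in $H$, $M$ and $M'$.

Otherwise, say it contains $c$ at distance $t<\rho$. The ball of $f$ in $M$ is then its ball in $H$, with $H_{\rho-t-1}(v)$ attached through $e$. Any other contact between these two parts would give a path from $c$ to $v$ in $H$ of length at most

$$
(t+1+\rho)+1+(\rho-t-1)<g.
$$

In $M'$ the attached part is the isomorphic graph $H_{\rho-t-1}(v')$. So $f$ keeps its type.

*Proof of 2.* Put $m=\lfloor N/(2\Lambda)\rfloor\ge2N/(5\Lambda)$ and $k=2Kq$. Greedily choose $2m$ pairwise far edges of the type of $e$, starting with $e$ and $e'$. Their balls are disjoint copies of one marked graph, which consists of two parts joined by the marked edge.

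In the part containing the constraint endpoint, give level $\rho-t$ to nodes at distance $t$ from that endpoint. In the other part, give level $\rho+1+t$ to nodes at distance $t$ from the variable endpoint. Levels of adjacent nodes differ by at most one.

Divide the $g=2L(k+1)$ levels into consecutive *slabs* $0,\dots,k$ of $2L$ levels each. Let $x_{i,j}$ be the tuple of labels in slab $j$ of copy $i$. Call slabs $1,\dots,k-1$ *interior*, and fix all labels outside the interiors. The $x_{i,j}$ now form a bundle.

An interior node is within distance $\rho-2L$ of the marked edge. So any ball $\mathcal N_L(u)$ that meets the interior of a copy lies inside that copy. It spans at most $2L+1$ levels, and hence lies in two consecutive slabs $j-1,j$. Assign $u$ to such a step $j$, by the same rule in every copy.

The terms of (1) assigned to step $j$ in copy $i$ combine into $\varphi_j(x_{i,j-1},x_{i,j})$. Here $\varphi_j$ depends on the earlier statistics but not on $i$. All unassigned terms depend only on fixed labels and earlier statistics. Thus $\Phi(M)$ is a function of the transcript of a strategy on the straight bundle.

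In $M'$, use the balls of $cv'$ and $c'v$ as the first two copies. The set of interior nodes is the same as before and contains the four endpoints, so the unassigned terms are unchanged. The fixed values $x_{1,k}$ and $x_{2,k}$ are exchanged. Thus $\Phi(M')$ is the same function of the transcript of the same strategy on the crossed bundle.

Lemma A.3 bounds the distance by $(16R^2B/m)^{q/2}\le(40R^2\Lambda B/N)^{q/2}$. Averaging over the fixed labels finishes the proof. ∎

**Lemma A.5 (Connecting two instances).** If $N>8\Lambda$, two instances with isomorphic $N$-skeletons are joined, up to isomorphism, by a chain of at most $5|E|$ far switches, each taken forward or backward.

Exchanging distant edges to avoid short cycles goes back to Erdős and Sachs (1963). Here we apply such exchanges to both instances until they agree.

*Proof.* Identify the skeletons. The two instances $X,Y$ are then type-preserving perfect matchings between constraint ports and variable ports. By Lemma A.4 this remains true after far switches. It suffices to increase the number of pairs common to $X$ and $Y$ using at most five switches.

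Let a constraint port $a$ of type $\kappa$ have partner $b$ in $X$ and partner $b'\ne b$ in $Y$.

*Case 1: more than $2\Lambda$ variable ports of type $\kappa$ have different partners in $X$ and $Y$.* One such port $b^*$ has its edge in $X$ far from $ab$, and its edge in $Y$ far from $ab'$. Switch once in each instance to create $ab^*$. No common pair is removed.

*Case 2: there are at most $2\Lambda$ such ports.* Then more than $6\Lambda$ pairs of type $\kappa$ are common. Name the edges $ab,a'b'$ in $X$ and $ab',a''b$ in $Y$. None of these is common.

Choose common pairs $a_1b_1$ and $a_2b_2$ of type $\kappa$ that, in both instances, are far from each other and from the two named edges. The first choice excludes at most $4\Lambda$ pairs, and the second at most $6\Lambda$. Perform these switches in order:

$$
\begin{aligned}
X:\quad&(ab,\ a_1b_1)\to(ab_1,\ a_1b),\\
&(a_1b,\ a_2b_2)\to(a_1b_2,\ a_2b),\\
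&(a_1b_2,\ a'b')\to(a_1b',\ a'b_2);\\
Y:\quad&(ab',\ a_1b_1)\to(ab_1,\ a_1b'),\\
&(a''b,\ a_2b_2)\to(a''b_2,\ a_2b).
\end{aligned}
$$

Two common pairs are lost, and the three common pairs $ab_1,a_2b,a_1b'$ are gained.

To check that each switch is far, delete from the instance the four original edges involved. In what remains, the node carrying any of $a_1,b_1,a_2,b_2$ is at distance at least $g$ from the nodes carrying the other seven ports. In each switch, one edge has both ports among $a_1,b_1,a_2,b_2$. A shortest path from that edge to the other one uses only undeleted edges until it first reaches another of these ports. Its length is therefore at least $g$. ∎

**Lemma A.6 (1-WL determines the skeleton).** Under the hypotheses of Theorem 4, the $N$-skeletons of $M_1$ and $M_2$ are isomorphic. Moreover, every edge of $M_1$ has multiplicity at least the size of the smallest stable color class of $M_1$.

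*Proof.* Since the girth exceeds $g=2\rho+2$, the ball of every edge is a tree. It can be unfolded from the weight of the edge and the stable colors of its endpoints, so these data determine its type. Each type therefore has the same multiplicity in both instances. Every constraint node with the color of $c$ has an edge with the type of $cv$, which proves the last assertion.

Let $F_i$ be $M_i$ with its free edges deleted. The stable color of a node determines its ports, and also the weights and neighbor colors of its edges in $F_i$. It therefore determines the colored tree of non-backtracking walks from that node in $F_i$.

We finish as in the identification of forests by color refinement (Immerman and Lander, 1990). By hypothesis $F_1$ is a forest, so all these trees are finite. The same colors occur in $F_2$, so $F_2$ is a forest too, and the color of a node determines its colored component. The number of components containing a given color equals the size of that color class divided by the number of its nodes in one such component. This number is the same in $F_1$ and $F_2$. Hence there is a color-preserving isomorphism $F_1\to F_2$, and it extends to the ports. ∎

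## Appendix B. Proofs for Section 6

We use the monoid of sets of at most $J$ records under union, with one absorbing element for overflow. For records of $O(\log n)$ bits, it costs $O((J+1)\log n)$ bits. Identifiers are independent and uniform in $[n^3]$, so they are distinct with probability at least $1-1/n$.

**Proof of Proposition 8.** Give each node an identifier, and mark it independently with probability $\theta=(3\lambda/n)^{1/j}$. Take $J=\lceil40LR\theta n\rceil$.

In round 1, marked nodes publish the edges of their radius-$L$ balls as pairs of identifiers. In each later round, so does every node whose identifier has appeared. Accept if the published edges contain a cycle of length $\lambda$. With distinct identifiers, this never happens on $M_2$.

After $R$ rounds, each mark has exposed the edges within $LR$ steps of it in either direction, at most $2LR$ edges in all. By Markov's inequality, overflow has probability at most $1/20$. Absent overflow, a cycle of $M_1$ is fully exposed if $j$ fixed, evenly spaced nodes on it are marked. This fails for all $n/\lambda$ cycles with probability at most $(1-3\lambda/n)^{n/\lambda}<1/20$.

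The acceptance probabilities thus differ by at least $9/10-2/n$. The bandwidth is $O(RJ\log n)=O(n^{1-1/j}\log n)$. ∎

**Proof of Proposition 9.** Call the isomorphism class of $\mathcal N_{\rho+1}(u)$ the *class* of $u$. It determines the types of the edges at $u$. If some class occurs a different number of times in the two instances, count it with $O(\log n)$ bits.

Otherwise the same types are free in both instances, and the nodes with no uncut edge form isomorphic parts of the two skeletons. The remaining parts must then be non-isomorphic. For each uncut edge, let each endpoint publish its own class, both identifiers, and the weight. Classes and weights are indexed among those occurring in the pair, so this makes at most $2U$ records of $O(\log n)$ bits. When identifiers are distinct, the records determine the remaining part of the skeleton, and hence the instance. ∎

**Proof of Proposition 10.** In each head, replace the exponential by its Taylor polynomial of degree $D\ge e^2\beta$. On $[-\beta,\beta]$ the relative error is at most

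$$
e^{2\beta}\frac{\beta^{D+1}}{(D+1)!}\le e^{2\beta-D}=:\gamma .
$$

If $\gamma\le1/2$, the normalized attention weights change by at most $4\gamma$ in $\ell_1$. Each output coordinate then changes by at most $4\gamma2^p$.

Use the same rounding variables in both encoders, and include them in the node labels. As long as earlier layers agree, a rounded coordinate differs with probability at most $4\gamma4^p$. There are at most $n\ell w^2$ such coordinates. A union bound gives total error at most $\delta$ for a suitable $D=O(\beta+p+\log(n\ell w/\delta))$, which we take to be at least $\log n$.

A polynomial head reads the keys $k_u$ and values $v_u$ only through the sums $\sum_uk_u^\alpha$ and $\sum_uk_u^\alpha v_u$, over multi-indices $|\alpha|\le D$. These are at most $(w+1)(D+1)^d$ scalar sums. Their terms lie in $F_{(D+1)p}$, so each is computed exactly with $O(Dp)$ bits. Summing over heads and layers gives the stated bandwidth. ∎
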